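# On the joint density of the eigenvalues of a renormalized sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the joint density of the eigenvalues of a renormalized sample correlation matrix of $p$ independent Gaussian variables, up to a factor $1+o(1)$. The formula holds for $p/n\to c\in(0,\infty]$. It is uniform over all bounded nondegenerate spectra, including those far from the limiting spectral distribution. The density is the fixed-trace Laguerre density times an explicit function of the second, third and fourth spectral moments, and only the second moment remains when $p/n\to\infty$. We deduce a local limit theorem for the diagonal of a randomly rotated real symmetric matrix, and the asymptotic volume of the real unit norm tight frames. For independence tests based on eigenvalues, we approximate exponentially small $p$-values with vanishing relative error.

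## 1. Introduction

Let $\mathbf y_1,\ldots,\mathbf y_n$ be i.i.d. observations from a $p$-dimensional normal population with diagonal covariance matrix $\boldsymbol\Sigma$, and put $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$. With $N=n-1$ and $\boldsymbol\Phi=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$, the sample covariance and correlation matrices are
$$
\mathbf S_n=(s_{kl})=\frac1N\mathbf Y\boldsymbol\Phi\mathbf Y^\top,\qquad \mathbf R_n=\mathbf D_n^{1/2}\mathbf S_n\mathbf D_n^{1/2},\qquad \mathbf D_n=\operatorname{Diag}(s_{11}^{-1},\dots,s_{pp}^{-1}).
$$

Much is known about the eigenvalues of $\mathbf R_n$ when $p/n\to c\in(0,\infty)$. Jiang (2004) obtained the Marčenko–Pastur (MP) law. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) obtained the Tracy–Widom law, and Gao et al. (2017) the central limit theorem (CLT) for linear spectral statistics. Recent work treats heavy tails (Li et al., 2024; Chen, Pan and Wang, 2026), Berry–Esseen bounds for the log determinant (Zhao, 2026), and uniformly distributed correlation matrices (Hansen, 2026).

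To cover the ultrahigh dimensional case $p\gg n$ as well, Jiang, Zhu and Li (2025) introduced
$$
\mathbf B_n=\sqrt{\frac pN}\Big(\frac1p\boldsymbol\Phi\mathbf Y^\top\mathbf D_n\mathbf Y\boldsymbol\Phi-\boldsymbol\Phi\Big),\qquad \lambda^{\mathbf B_n}=\frac{\lambda^{\mathbf R_n}-c_N}{\sqrt{c_N}},\qquad c_N=\frac pN .
$$
They found its limiting spectral distribution, the limit of its largest eigenvalue, and a CLT. Their test statistic $T=\operatorname{tr}\mathbf B_n^2$ satisfies $T-N\to\mathcal N(-1,4)$ for every $c\in(0,\infty]$. If $\boldsymbol\Sigma=\mathbf I_p$ and $\mathbf R_n$ is replaced by $p\mathbf S_n/\operatorname{tr}\mathbf S_n$, the limit is $\mathcal N(1,4)$, again for every $c$ (Ledoit and Wolf, 2002; Li and Yao, 2016). So standardizing the variables always moves $T$ by one standard deviation. Does $T$ account for the whole effect? That is, is the ratio of the two joint eigenvalue densities asymptotically a function of $T$ alone?

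However, only the covariance density is known. For $p\le N$ the matrix $\mathbf R_n$ has an explicit density (Muirhead, 1982, Theorem 5.1.3), but its law is not orthogonally invariant. Passing to the eigenvalues requires the density of the diagonal of a randomly rotated real symmetric matrix. Frumkin and Goldberger (2015) express this density as a limit involving zonal polynomials, and Coquereaux, McSwiggen and Zuber (2019) discuss it in small dimensions. Meckes and Meckes (2020) give Gaussian approximations for marginals of such matrices. We know of no earlier formula for the density of the whole diagonal, or of the eigenvalues of $\mathbf R_n$, whose relative error vanishes in high dimension.

This paper gives such formulas. Firstly, we find the joint eigenvalue density for $p/n\to c\in(0,\infty]$. The answer to the question is yes when $c=\infty$, while for finite $c$ the third and fourth spectral moments also enter. Secondly, we obtain a local limit theorem for the diagonal. Thirdly, we compute the asymptotic volume of the set of standardized data matrices with $\mathbf B_n=0$, which are the unit norm tight frames. Finally, we apply the density to small tail probabilities of independence tests.

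The main difficulty is uniformity. The spectra that stay away from the limiting distribution have probability exponentially small in $n^2$, so estimates for typical data say nothing about them. We work instead on the manifold of correlation matrices with one prescribed spectrum. This manifold may have singular points, near which a certain graph Laplacian loses its spectral gap. The key step, Lemma 4.1, bounds all fixed inverse moments of this gap uniformly in the spectrum. Two general tools are borrowed. One is the projected diffusion and mean force formula of Ciccotti, Lelièvre and Vanden-Eijnden (2008). The other is the Foster–Lyapunov drift argument (Meyn and Tweedie, 1993). We derive the forms that we need.

Section 2 states the main results, Section 3 gives the application to testing, and Section 4 contains the proofs.

## 2. Main Results

### 2.1. Preliminaries

**Assumption 2.1.** The population is normal, and $\boldsymbol\Sigma$ is diagonal and positive definite.

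**Assumption 2.2.** $n\to\infty$ and $p/n\to c\in(0,\infty]$. No upper bound on the growth of $p$ is imposed.

Let $m=\min(p,N)$. The vector $\boldsymbol\lambda$ of nonzero eigenvalues of $\mathbf R_n$ lies in
$$
\mathcal W=\Big\{\lambda\in\mathbb R^m:\ \lambda_1\ge\dots\ge\lambda_m\ge0,\ \sum_a\lambda_a=p\Big\}.
$$
Let $\tilde{\boldsymbol\lambda}$ be the corresponding vector for $p\mathbf S_n/\operatorname{tr}\mathbf S_n$ with $\boldsymbol\Sigma=\mathbf I_p$. With respect to $d\lambda_1\cdots d\lambda_{m-1}$, it has the fixed-trace Laguerre density
$$
\varphi_n(\lambda)=\frac{\pi^{m^2/2}\,\Gamma(pN/2)\,p^{1-pN/2}}{\Gamma_m(p/2)\Gamma_m(N/2)}\prod_{a\le m}\lambda_a^{(|p-N|-1)/2}\prod_{a<b\le m}(\lambda_a-\lambda_b),
$$
where $\Gamma_m$ is the multivariate gamma function.

For $\lambda\in\mathcal W$, set $\lambda_a=0$ for $a>m$ and define
$$
b_a=\frac{\lambda_a-c_N}{\sqrt{c_N}},\qquad T=\sum_{a=1}^Nb_a^2,\qquad M_k=\frac1p\sum_{a=1}^p(\lambda_a-1)^k .
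$$
At $\lambda=\boldsymbol\lambda$, the numbers $b_1,\dots,b_N$ are the eigenvalues of $\mathbf B_n$ on $\mathbf 1_n^\perp$. Direct calculation gives
$$
\frac{M_2}{c_N}=1+\frac{T-N}{p}.\tag{1}
$$
For a constant $C$, the set of bounded nondegenerate spectra is
$$
\mathcal D(C)=\Big\{\lambda\in\mathcal W:\ \max_{a\le m}|b_a|\le C,\ \ M_2\ge c_N/C\Big\}.
$$
By (1), the second condition is automatic when $c>1$ and $C,n$ are large.

### 2.2. Joint density of the eigenvalues

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, $\boldsymbol\lambda$ has a density $w_n\varphi_n$ with the following property. For every fixed $C$, the function $w_n$ is positive and continuous on $\mathcal D(C)$ for large $n$, and uniformly on $\mathcal D(C)$,*
$$
w_n(\lambda)=\Big(1+\frac{T-N}{p}\Big)^{-(p-1)/2}\exp\{\Psi(\lambda)+o(1)\},
$$
*where*
$$
\Psi(\lambda)=\frac{M_4}{2M_2^2}-\frac{2M_3^2}{3M_2^3}-1+\frac{c_N}{6}.
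$$

**Remark 1.** The term $\Psi$ vanishes at the MP law, so it cannot be detected from typical spectra. The proof shows that the $o(1)$ is a null sequence independent of $\lambda$ plus $O(n^{-1/8})$. We have not optimized this exponent.

In the ultrahigh dimensional case, $\Psi$ is negligible at every bounded spectrum.

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2 with $c=\infty$, uniformly over $\max_a|b_a|\le C$,*
$$
w_n(\lambda)=\{1+o(1)\}\Big(1+\frac{T-N}{p}\Big)^{-p/2}.
$$
*The last factor can be replaced by $e^{-(T-N)/2}$, with the same uniformity, if and only if $p/n^2\to\infty$.*

**Remark 2.** For $p\ge N$, the law of $\mathbf B_n$ is orthogonally invariant on $\mathbf 1_n^\perp$, so these theorems also give the density of the matrix $\mathbf B_n$. They are local limit theorems for a sum of $p$ i.i.d. matrices in dimension $N(N+1)/2-1$, which may be much larger than $p$.

### 2.3. The diagonal of a randomly rotated matrix

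Write $\mathbf 1=\mathbf 1_p$ and $\hat z=\operatorname{Diag}(z)$, and let $\operatorname{diag}(F)$ be the vector of diagonal entries of $F$. For $\alpha\in\mathbf 1^\perp$ and a Haar orthogonal matrix $O$, put $\xi(O)=\operatorname{diag}(O\hat\alpha O^\top)\in\mathbf 1^\perp$.

Let $\mathcal U$ be the open set on which $\xi$ is a submersion. The coarea formula defines a measure $\nu_\alpha$ on the *fibre* $\mathcal U\cap\{\xi=0\}$ by
$$
\int g\,d\nu_\alpha=\lim_{\epsilon\to0}\int g(O)\,\delta_\epsilon(\xi(O))\,dO,\qquad g\in C_c(\mathcal U),\tag{2}
$$
where $\delta_\epsilon$ is a smooth approximate identity for the Euclidean measure on $\mathbf 1^\perp$. The total mass $h(\alpha)$ of $\nu_\alpha$ is the coarea version of the density of $\xi$ at $0$. It satisfies $h(t\alpha)=t^{-(p-1)}h(\alpha)$ for $t>0$.

**Theorem 2.5.** *As $p\to\infty$, uniformly over $\alpha\in\mathbf 1^\perp$ with $\sum_a\alpha_a^2=p$ and $\max_a|\alpha_a|\le C$,*
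$$
h(\alpha)=\Big(\frac p{4\pi}\Big)^{(p-1)/2}\exp\Big\{\frac1{2p}\sum_a\alpha_a^4-\frac23\Big(\frac1p\sum_a\alpha_a^3\Big)^2-1+o(1)\Big\}.
$$

**Remark 3.** A Gaussian term with a bounded correction from third and fourth moments also appears in the formulas of Canfield and McKay (2009) and Barvinok and Hartigan (2012) for matrices with given margins. Their Fourier arguments use independent entries, which are not available here.

### 2.4. The volume of the unit norm tight frames

Let $\mathcal V=\{U\in\mathbb R^{p\times N}:U^\top U=c_N\mathbf I_N\}$. In the Euclidean metric, this Stiefel manifold has volume
$$
\operatorname{vol}(\mathcal V)=c_N^{\,pN/2-N(N+1)/4}\,2^{N(N+3)/4}\,\pi^{pN/2}\big/\,\Gamma_N(p/2).
$$
The elements of $\mathcal V$ with unit rows are the unit norm tight frames. Those whose rows do not split into two mutually orthogonal groups form a manifold $\mathcal T$ of codimension $p-1$ in $\mathcal V$ (Dykema and Strawn, 2006). Put
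$$
\gamma_n=\frac{\Gamma(pN/2)}{\Gamma(N/2)^p}\,p^{-(pN-1)/2}.
$$

**Theorem 2.6.** *Under Assumption 2.2 with $c\in(1,\infty]$,*
$$
\operatorname{vol}(\mathcal T)=2^{p-1}\gamma_n\operatorname{vol}(\mathcal V)\exp\Big\{-\frac{N}{6(p-N)}+o(1)\Big\}.
$$

**Remark 4.** As a check on the normalization, $2^{p-1}\gamma_n\operatorname{vol}(\mathcal V)=2^p$ when $N=1$, which is the number of frames in that case.

## 3. Application to hypothesis test

Consider testing $H_0$: the population correlation matrix is $\mathbf I_p$. Any statistic computed from the eigenvalues of $\mathbf B_n$, such as $T$ or the largest eigenvalue, has tail probabilities of the form $\mathbb P(\boldsymbol\lambda\in\mathcal A)$. When many tests are run together, these probabilities are needed far in the tail, where a limit law gives no control of the relative error. Define
$$
w_n^*(\lambda)=\max\Big(1+\frac{T-N}p,\ \frac12\Big)^{-p/2}.
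$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $\theta>0$ and uniformly over Borel sets $\mathcal A\subset\mathcal W$,*
$$
\mathbb P(\boldsymbol\lambda\in\mathcal A)=\{1+o(1)\}\int_{\mathcal A}w_n^*\varphi_n\,d\lambda+O(e^{-\theta n}).
$$
*Moreover, if $\mathbb P(\tilde{\boldsymbol\lambda}\in\mathcal A_n)\ge e^{-\theta n}$, then $\log\mathbb P(\boldsymbol\lambda\in\mathcal A_n)=\log\mathbb P(\tilde{\boldsymbol\lambda}\in\mathcal A_n)+o(n)$.*

Thus one explicit density gives the $p$-values of all such tests with vanishing relative error, down to any level $e^{-\theta n}$. No smoothness of the statistic is required.

## 4. Proofs

### 4.1. Notations and basic identities

Throughout, $n$ is large and $\lambda\in\mathcal D(C)$. Constants $K$ may depend on $C$, on the sequence $p_n$, and on fixed moment orders. Constants $K_n$ may also depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Also,
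$$
\langle F\rangle=\frac1p\operatorname{tr}F,\qquad \mathring F=F-\langle F\rangle I,\qquad \Pi=I-\frac1p\mathbf 1\mathbf 1^\top.
$$
Put
$$
s=\sqrt{\frac pm},\qquad u=\frac{\sqrt m}p=\frac1{s\sqrt p},\qquad \tau=\frac{pM_2}{p-1},\qquad \alpha_a=\frac{\lambda_a-1}{\sqrt\tau},\qquad A=O\hat\alpha O^\top .
$$
Then $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=p-1$. Since $m\asymp n$, $s^2\asymp c_N$ and $0\le T\le Kn$, identity (1) gives
$$
\tau\asymp s^2,\quad \tau=s^2+O(1),\quad \alpha_a=s+O(1)\ \ (a\le m),\quad \alpha_a=-s^{-1}+O(s^{-3})\ \ (a>m).\tag{3}
$$

**Admissible matrices.** Call $F=O\hat\beta O^\top$ *admissible* if $\beta$ is nonrandom, $|\beta_a|\le K$ for $a\le m$, and $|\beta_a|\le Ks^{-2}$ for $a>m$. Sums, products and the map $F\mapsto\mathring F$ preserve admissibility. By (3), $A/s$ and $Q/s$ are admissible, where
$$
Q=A^2-sA-I.
$$
For admissible $F$ we have $|\beta_a|\le Ks^{-2}(\lambda_a+1)$ for all $a$. On the fibre, $\sum_aO_{ka}^2(\lambda_a+1)=2$ for every $k$. By the Cauchy–Schwarz inequality, on the fibre,
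$$
\|F\|\le K,\qquad |Fe_k|\le K/s,\qquad |F_{kl}|\le K/s^2.\tag{4}
$$

**Calculus on the orthogonal group.** Identify an antisymmetric matrix $\Omega$ with the derivative along $e^{t\Omega}O$, and give it squared length $\frac12\|\Omega\|_F^2$. This derivative maps $F$ to $[\Omega,F]$. Summing over the orthonormal basis $e_ie_j^\top-e_je_i^\top$, $i<j$, gives
$$
\sum_\Omega\Omega M\Omega=M^\top-(\operatorname{tr}M)I,\qquad \Delta F=-2p\mathring F,\qquad \nabla\operatorname{tr}(SF)=2[S,F]\quad(S=S^\top).\tag{5}
$$
Let $L$ be the graph Laplacian defined by
$$
y^\top Ly=\sum_{k<l}A_{kl}^2(y_k-y_l)^2=\tfrac12\|[\hat y,A]\|_F^2 .
$$
Let $D_z$ be the vector field $[\hat z,A]=\frac12\nabla(z^\top\xi)$, and write $D_k=D_{e_k}$. The Gram matrix of the $D_k$ is $L$, and
$$
D_z\xi=2Lz,\qquad \operatorname{div}D_z=-p\,z^\top\xi,\qquad D_zF=\hat zAF-A\hat zF-F\hat zA+FA\hat z.\tag{6}
$$
Hence $\mathcal U$ is the set where $L$ is invertible on $\mathbf 1^\perp$. Equivalently, the graph of nonzero off-diagonal entries of $A$ is connected. On $\mathcal U$, let $G$ be the pseudoinverse of $L$ and define
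$$
\kappa=\|G\|,\qquad W=L-\Pi,\qquad \rho_{kl}=G_{kk}+G_{ll}-2G_{kl},\qquad X_{kl}=A_{kl}(\rho_{kl}-2).
$$
On the fibre $\operatorname{tr}L=p-1$, so $\kappa\ge1$.

The component of $\nabla f$ tangent to the level sets of $\xi$ is
$$
\nabla_0f=\nabla f-\sum_{k,l}G_{kl}(D_lf)D_k.
$$
Set $\mathcal Lf=\operatorname{div}\nabla_0f$. Since $\nabla_0f$ annihilates $\xi$, the divergence theorem and (2) give
$$
\int g\,\mathcal Lf\,d\nu_\alpha=-\int\nabla_0f\cdot\nabla_0g\,d\nu_\alpha,\qquad f\in C^2(\mathcal U),\ g\in C^1_c(\mathcal U).\tag{7}
$$
On the fibre $\operatorname{div}D_k=0$. Therefore, on the fibre,
$$
\mathcal L=\Delta-\mathcal M,\qquad \mathcal M=\sum_{k,l}G_{kl}D_kD_l-2D_\zeta,\qquad \zeta_l=-\frac12\sum_kD_kG_{kl}.\tag{8}
$$
The double sum equals $\mathbb E_zD_z^2$, where $z\sim\mathcal N(0,G)$ is held fixed when differentiating.

**The vector $\zeta$.** Since $D_kG=-G(D_kL)G$, we have $\zeta=\frac12G\,\mathbb E_z[(D_zL)z]$. By (6),
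$$
((D_zL)z)_i=2\sum_{j,k}A_{ij}A_{jk}A_{ki}\{(z_i-z_k)^2-(z_j-z_k)^2\}.
$$
Taking expectations gives
$$
\zeta=G\eta,\qquad \eta=\operatorname{diag}(A^2X-AXA).\tag{9}
$$
Thus
$$
\zeta^\top L\zeta=\operatorname{tr}([\hat\zeta,A]AX)\le(2\zeta^\top L\zeta)^{1/2}\|A\|\,\|X\|_F .
$$
Also $\zeta_k^2\le G_{kk}\,\zeta^\top L\zeta$. With $\delta=\max_{k,l}|(G-\Pi)_{kl}|$, we obtain
$$
|\zeta|_\infty^2\le Ks^2(1+\delta)\|X\|_F^2.\tag{10}
$$

On the fibre,
$$
W_{kk}=\mathring Q_{kk},\qquad W_{kl}=\frac1p-A_{kl}^2\ \ (k\ne l),\qquad G-\Pi=-GW=-W+WGW.\tag{11}
$$
So (4) gives $|We_k|\le K/s$, and hence $\delta\le K\kappa/s$.

For $k\ne l$ we have $|\rho_{kl}-2|\le\min(4\delta,\rho_{kl}+2)$. Moreover $\sum_{k,l}A_{kl}^2\rho_{kl}=2\operatorname{tr}(LG)=2(p-1)$, which is Foster's identity for effective resistances. Hence $\|X\|_F^2\le16p\min(\delta^2,\delta)$. Together with (10), this yields the deterministic bounds
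$$
\|W\|_F^2\le Km,\qquad |\zeta|_\infty\le Ks\delta\sqrt p\le K\kappa\sqrt p.\tag{12}
$$

Finally, $\chi$ denotes a smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### 4.2. Proof of Theorems 2.3 and 2.4

The proof has four steps. The three lemmas are proved in Sections 4.3–4.5.

**Step 1. Reduction to the diagonal.** We may take $\boldsymbol\Sigma=\mathbf I_p$. Write $N\mathbf S_n=ZZ^\top$, where $Z$ is a $p\times N$ standard Gaussian matrix. The lengths and directions of the rows of $Z$ are independent. Therefore
$$
\tilde S:=p\mathbf S_n/\operatorname{tr}\mathbf S_n=\hat d^{1/2}\mathbf R_n\hat d^{1/2},
$$
where $d/p$ is Dirichlet$(N/2,\dots,N/2)$ and independent of $\mathbf R_n$. With respect to the Euclidean measure on its hyperplane, the density of $d$ at $\mathbf 1$ is $\gamma_n$. On the other hand, $\tilde S$ has the law of $O\operatorname{Diag}(\tilde{\boldsymbol\lambda})O^\top$ with an independent Haar matrix $O$.

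Let $g$ be continuous, with compact support in the set of symmetric matrices whose graph is connected. The two descriptions give two densities for the measure $\mathbb E[g(\tilde S);\,d\in\cdot\,]$, both continuous at $\mathbf 1$. Equating their values there,
$$
\gamma_n\,\mathbb Eg(\mathbf R_n)=\int\varphi_n(\lambda)\int g(O\hat\lambda O^\top)\,d\nu_{\lambda-\mathbf 1}\,d\lambda .
$$
Almost surely all entries of $\mathbf R_n$ are nonzero. Hence $\boldsymbol\lambda$ has density $w_n\varphi_n$, where
$$
w_n(\lambda)=h(\lambda-\mathbf 1)/\gamma_n=\tau^{-(p-1)/2}h(\alpha)/\gamma_n.\tag{13}
$$

**Step 2. Estimates on one fibre.**

**Lemma 4.1.** *For each fixed $r\ge1$ and all large $n$, uniformly on $\mathcal D(C)$,*
$$
\int\kappa^r\,d\nu_\alpha\le K\,\nu_\alpha(\kappa\le6)<\infty .
$$

In particular $h(\alpha)<\infty$. When $h(\alpha)>0$, let $\mathbb E_\alpha$ denote expectation under $\nu_\alpha/h(\alpha)$. Write $f=O_*(a)$ if $(\mathbb E_\alpha|f|^r)^{1/r}\le Ka$ for each fixed $r$ and all large $n$, uniformly in $\lambda$ and in all indices. Thus $\kappa=O_*(1)$.

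For entries $f=F_{kl}$ and $f'=F'_{ij}$ of traceless admissible matrices, define
$$
\sigma(f,f')=\begin{cases}\frac1p\langle FF'\rangle,&\{k,l\}=\{i,j\},\ k\ne l,\\[2pt] \frac2p\{\langle FF'\rangle-\langle AF\rangle\langle AF'\rangle\},&k=l=i=j,\\[2pt] 0,&\text{otherwise.}\end{cases}
$$

**Lemma 4.2.** *Suppose $h(\alpha)>0$. Let $f_1,\dots,f_r$ be entries of traceless admissible matrices, with $r$ fixed. Then $f_i=O_*(u)$, and*
$$
\mathbb E_\alpha[f_1\cdots f_r]=\sum_{\pi}\prod_{\{i,j\}\in\pi}\sigma(f_i,f_j)+O(u^rm^{-1/2}),
$$
*where the sum is over the pairings of $\{1,\dots,r\}$.*

**Step 3. Moving the spectrum.** Let $\lambda(t)$, $0\le t\le1$, be the segment joining $\lambda,\lambda'\in\mathcal D(C)$. Both vectors are ordered, so $\sum_{a\le p}(\lambda_a-1)(\lambda_a'-1)\ge0$ by Chebyshev's sum inequality. Hence the segment lies in $\mathcal D(2C)$.

**Lemma 4.3.** *The function $h(\alpha(t))$ is either identically zero or everywhere positive. In the second case its logarithm is absolutely continuous, with derivative bounded by $K_n|\dot\alpha|$, and*
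$$
\frac d{dt}\log h(\alpha(t))=\frac d{dt}\Big\{\frac12\langle A^4\rangle-\frac23\langle A^3\rangle^2\Big\}+O(m^{-1/8}).
$$

We may enlarge $C$. Step 4 shows that $\mathbb P(\boldsymbol\lambda\in\mathcal D(C))\to1$ for large $C$, so $h$ is positive on all of $\mathcal D(C)$. By Lemma 4.3 it is also continuous there.

Since $\langle A^4\rangle$ and $\langle A^3\rangle^2$ are $O(s^2)$, replacing $\tau$ by $M_2$ in them costs $O(s^2/p)=O(1/m)$. We integrate over $t$ and use (1) and (13). This gives constants $a_n>0$ such that, on $\mathcal D(C)$,
$$
w_n(\lambda)=a_n\Big(1+\frac{T-N}p\Big)^{-(p-1)/2}\exp\{\Psi(\lambda)+O(n^{-1/8})\}.\tag{14}
$$

**Step 4. The constant.** We need three facts about $\boldsymbol\lambda$ and $\tilde{\boldsymbol\lambda}$.

(a) Let a $p\times N$ matrix have independent isotropic rows with bounded sub-Gaussian norm. With probability at least $1-2e^{-t^2/K}$, its singular values lie within $K\sqrt N+t$ of $\sqrt p$ (Vershynin, 2012, Theorem 5.39). Apply this to $Z$, and to $Z$ with its rows rescaled to length $\sqrt N$. Together with the $\chi^2$ tail bound for $\|Z\|_F^2$, it shows that for every $\theta$ there is a $C$ with
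$$
\mathbb P\Big(\max_{a\le m}|b_a|>C\Big)\le e^{-\theta n}\quad\text{for both }\boldsymbol\lambda\text{ and }\tilde{\boldsymbol\lambda}.\tag{15}
$$

(b) The squared entries of $\mathbf R_n$ above the diagonal are pairwise independent, with mean $1/N$ and variance at most $2/N^2$. By (1), $T(\boldsymbol\lambda)-N$ has mean $-1$ and variance at most $4$.

For $\tilde{\boldsymbol\lambda}$, the quantity $M_2$ is John's sphericity statistic, and $T-N=NM_2-p$ converges in law to $V\sim\mathcal N(1,4)$. See Ledoit and Wolf (2002) for $c<\infty$ and Li and Yao (2016, Theorem 2.2) for $c=\infty$. With (a), both vectors lie in $\mathcal D(C)$ with probability tending to one.

(c) For both vectors, $\Psi\to0$ in probability. If $c<\infty$, the MP law (Jiang, 2004, for $\mathbf R_n$) and (15) give $(M_2,M_3,M_4)\to(c,c^2,c^3+2c^2)$, which proves the claim.

If $c=\infty$, put $v=T/N$. Since $\sum_ab_a=0$, uniformly on $\mathcal D(C)$,
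$$
M_2=c_N+v-1,\qquad \frac{M_3}{c_N^2}=1+\frac{3v-3}{c_N}+O(c_N^{-3/2}),\qquad \frac{M_4}{c_N^3}=1+\frac{6v-4}{c_N}+O(c_N^{-3/2}).
$$
Consequently
$$
\Psi=\frac{c_N+4v-2}2-\frac{2(c_N+3v-3)}3-1+\frac{c_N}6+O(c_N^{-1/2})=O(c_N^{-1/2}).\tag{16}
$$

Now let $\mathcal A=\mathcal D(C)\cap\{|T-N|\le t,\ |\Psi|\le\epsilon_n\}$, where $t$ is fixed and $\epsilon_n\to0$ slowly. Integrating (14) against $\varphi_n$ over $\mathcal A$ gives
$$
\mathbb P(\boldsymbol\lambda\in\mathcal A)=a_n\big\{\mathbb E[e^{-V/2};\,|V|\le t]+o(1)\big\}.
$$
The left side lies between $1-5/t^2-o(1)$ and $1$, and $\mathbb Ee^{-V/2}=1$. Letting $t\to\infty$ shows that $a_n\to1$. This proves Theorem 2.3.

The first assertion of Theorem 2.4 follows from (16) and $(T-N)/p\to0$. For the second, note that
$$
-\frac p2\log\Big(1+\frac{T-N}p\Big)+\frac{T-N}2
$$
is $O(n^2/p)$ uniformly, and is at least $N^2/(4p)$ at $T=0$. ∎

### 4.3. Proof of Lemma 4.1

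Fix a point of the fibre and a unit vector $y\perp\mathbf 1$, and put $\Theta=[\hat y,A]$. We first prove three estimates in which $y$ is held fixed.

*The Laplacian.* We have $y^\top Ly=\operatorname{tr}(\hat y^2A^2)-\operatorname{tr}(\hat yA\hat yA)$. By (5) and $\operatorname{tr}\hat y=\operatorname{tr}(\hat yA)=0$,
$$
\sum_\Omega\operatorname{tr}(\hat y[\Omega,A]\hat y[\Omega,A])=2y^\top Ly.
$$
Applying (5) to $A$ and $A^2$ then gives
$$
y^\top(\Delta L)y=2(p-1)+2p\operatorname{tr}(\hat y^2A^2)-4(p+1)\,y^\top Ly.\tag{17}
$$
This is at least $p/2$ whenever $y^\top Ly\le1/4$.

*The operator $\mathcal M$.* Write $y^\top Ly=-\frac12\operatorname{tr}\Theta^2$. The matrices $\hat y$ and $\hat z$ commute. By (6) and the Leibniz rule, $D_z\Theta$ is therefore a signed sum of boundedly many products, each containing one $\Theta$, one $A$ and one $\hat z$. Hence
$$
|y^\top(D_\zeta L)y|\le Ks\,|\zeta|_\infty\|\Theta\|_F^2.
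$$
Likewise, $\mathbb E_z\,y^\top(D_z^2L)y$ is a signed sum of boundedly many terms
$$
\mathbb E_z\operatorname{tr}(\hat zP_1\hat zP_2)=\operatorname{tr}\{(G\circ P_1)P_2\},
$$
where the products $P_1,P_2$ together contain two factors $\Theta$ and two factors $A$.

If each product contains one $\Theta$, use $\|G\circ P_1\|_F\le\kappa\|P_1\|_F$. Otherwise we may suppose that both lie in $P_2$. We then bound $P_2$ in trace norm and use Schur's inequality $\|G\circ P_1\|\le\max_kG_{kk}\|P_1\|$. In either case the term is at most $K\kappa s^2\|\Theta\|_F^2$ in absolute value. With (12), we obtain
$$
|y^\top(\mathcal ML)y|\le Kp\,m^{-1/2}\kappa\;y^\top Ly.\tag{18}
$$

*The gradient.* The derivative of $(Ly)_k$ in the direction $\Omega$ is $2(\Theta\Omega A-\Theta A\Omega)_{kk}$. Since $\sum_\Omega(v^\top\Omega v')^2\le|v|^2|v'|^2$,
$$
\sum_k|\nabla(Ly)_k|^2\le16\|A\|^2\|\Theta\|_F^2\le Kp\,m^{-1}\,y^\top Ly.\tag{19}
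$$

We now build a Lyapunov function. Let $(\ell_a,y_a)$, $a\le p-1$, be the eigenpairs of $L$ on $\mathbf 1^\perp$. Fix an integer $j\ge\max(r,11)$ and define
$$
\phi(\ell)=(\ell^{-1}-4)_+^j,\qquad \psi=\sum_a\phi(\ell_a),\qquad x_a=(\ell_a^{-1}-4)_+,\qquad \bar x=\Big(\sum_ax_a^{j+1}\Big)^{1/(j+1)}.
$$
The function $\psi$ is $C^2$ on $\mathcal U$ and has compact sublevel sets. The chain rule for trace functions gives
$$
\mathcal L\psi=\sum_a\phi'(\ell_a)\,y_a^\top(\mathcal LL)y_a+\sum_{a,b}\frac{\phi'(\ell_a)-\phi'(\ell_b)}{\ell_a-\ell_b}\,|y_a^\top(\nabla_0L)y_b|^2.
$$
Since $\phi''$ is nonnegative and nonincreasing, the divided difference is at most $\phi''(\ell_a)+\phi''(\ell_b)$. Moreover,
$$
-\phi'(\ell_a)\ge x_a^{j+1},\qquad \kappa\ell_a|\phi'(\ell_a)|+\ell_a\phi''(\ell_a)\le K\kappa^3x_a^{j-2}.
$$
Thus (17)–(19) imply, on the fibre,
$$
\mathcal L\psi\le-\frac p2\,\bar x^{j+1}+Kp\,m^{-1/2}\kappa^3\sum_ax_a^{j-2}.
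$$

By (12), at most $Km$ of the $x_a$ are nonzero. As $3/(j+1)\le1/4$, Hölder's inequality gives $\sum_ax_a^{j-2}\le Km^{1/4}\bar x^{j-2}$. Also $\kappa\le4+\bar x$. For large $n$, therefore,
$$
\mathcal L\psi\le-\frac p2\,\bar x^{j+1}+Kp\,m^{-1/4}(1+\bar x^{j+1})\le\frac p4\,(1-\bar x^{j+1}).
$$

Apply (7) with $f=\psi$ and $g=\chi(\epsilon\psi)$. Because $\chi'\le0$, we get $\int g\,\mathcal L\psi\,d\nu_\alpha\ge0$. Hence
$$
\int g\,\bar x^{j+1}d\nu_\alpha\le\int g\,d\nu_\alpha\le\nu_\alpha(\bar x\le2)+\frac12\int g\,\bar x^{j+1}d\nu_\alpha .
$$
These integrals are finite because $g$ has compact support. Letting $\epsilon\to0$ yields
$$
\int\bar x^{j+1}d\nu_\alpha\le2\nu_\alpha(\kappa\le6).
$$
The set $\{\kappa\le6\}$ is compact, and $\kappa\le3\bar x$ outside it. The lemma follows. ∎

### 4.4. Proof of Lemma 4.2

Let $f=F_{kl}$, where $F$ is traceless and admissible. By (4)–(6),
$$
\Delta f=-2pf,\qquad |\nabla f|^2\le K/s^2,\qquad |D_\zeta f|\le K|\zeta|_\infty/s.
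$$
Each term of $D_z^2F$ is $s^2$ times a product of three admissible matrices $F_1,F_2,F_3$ and two factors $\hat z$. Cut this product at $F_2$. The $k$th row of the left part is the $k$th row of $F_1$ with its entries multiplied by monomials in $z$. The same holds for the $l$th column of the right part and $F_3$.

Each coordinate of $z$ has variance at most $\kappa$. By Hölder's inequality, the term contributes at most $Ks^2\kappa\,|F_1e_k|\,\|F_2\|\,|F_3e_l|\le K\kappa$ to $\mathbb E_zD_z^2f$. With (12),
$$
|\mathcal Mf|\le K(\kappa+|\zeta|_\infty/s)\le K\kappa\sqrt m.\tag{20}
$$

Let $g$ be a polynomial in the entries of $O$, and apply (7) to $g\,\chi(\epsilon\operatorname{tr}G)$. The gradient of the cutoff is at most $K_n\epsilon\kappa^2$, so Lemma 4.1 lets us send $\epsilon$ to zero. This gives
$$
2p\,\mathbb E_\alpha[fg]=\mathbb E_\alpha[\nabla_0f\cdot\nabla_0g]-\mathbb E_\alpha[g\,\mathcal Mf].\tag{21}
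$$
Take $g=f^{2r-1}$ and let $\|\cdot\|_{2r}$ be the $L^{2r}$ norm. Hölder's inequality yields $\|f\|_{2r}^2\le Ku^2+Ku\|f\|_{2r}$. Hence $f=O_*(u)$.

Apply this bound to $A/s$ and $\mathring Q/s$. By (11), for $k\ne l$,
$$
A_{kl},\ W_{kk},\ |We_k|=O_*(p^{-1/2}),\qquad W_{kl}=O_*(p^{-1}).\tag{22}
$$
Consequently, for all $k,l$,
$$
(G-\Pi)_{kl}=-W_{kl}+O_*(p^{-1}).\tag{23}
$$
It follows that $\|W\|_F$ and $\|X\|_F$ are $O_*(1)$. Now (10) gives $|\zeta|_\infty=O_*(s)$, and (20) improves to
$$
\mathcal Mf=O_*(1).\tag{24}
$$

Let $f'=F'_{ij}$ be a second entry. Put $S=\frac12(e_ke_l^\top+e_le_k^\top)$, and define $S'$ in the same way from $i,j$. By (5) and the admissibility of $FF'$,
$$
\nabla f\cdot\nabla f'=4\operatorname{tr}(SS'F'F)-4\operatorname{tr}(SFS'F')=4\langle FF'\rangle\operatorname{tr}(SS')+O_*(u).
$$
By (6),
$$
D_af=(\delta_{ak}+\delta_{al})(AF)_{kl}-A_{ka}F_{al}-F_{ka}A_{al}.
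$$
So the vector $(D_af)_a$ differs from $2\delta_{kl}\langle AF\rangle e_k$ by a vector of length $O_*(p^{-1/2})$. We also have $|\langle AF\rangle|\le K/s$ and $G_{ki}=\delta_{ki}+O_*(p^{-1/2})$. Thus
$$
\sum_{a,b}G_{ab}\,D_af\,D_bf'=4\delta_{kl}\delta_{ij}\delta_{ki}\langle AF\rangle\langle AF'\rangle+O_*(u).
$$
Subtracting, and using $1/p=um^{-1/2}$,
$$
\frac1{2p}\nabla_0f\cdot\nabla_0f'=\sigma(f,f')+O_*(u^2m^{-1/2}).
$$

Insert this and (24) into (21), with $f=f_1$ and $g=f_2\cdots f_r$. We obtain
$$
\mathbb E_\alpha[f_1\cdots f_r]=\sum_{i=2}^r\sigma(f_1,f_i)\,\mathbb E_\alpha\prod_{j\ne1,i}f_j+O(u^rm^{-1/2}).
$$
Since $|\sigma|\le Ku^2$, induction on $r$ completes the proof. ∎

### 4.5. Proof of Lemma 4.3

Along the segment, $\dot\lambda_a=O(s)$ and $\sum_a\dot\lambda_a=0$. Hence
$$
\dot\tau=\frac2{p-1}\sum_{a\le m}(\lambda_a-c_N)\dot\lambda_a=O(1).
$$
By (3), $H=\partial_tA$ is admissible. Moreover $\operatorname{tr}H=\operatorname{tr}(AH)=0$. Put $d=\operatorname{diag}(H)$.

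*The derivative of $h$.* By (6), the vector field
$$
\mathcal X=\partial_t-\frac12\sum_{k,l}G_{kl}d_lD_k
$$
annihilates $\xi$. We have $D_kH_{ll}=2\delta_{kl}(AH)_{ll}-2A_{kl}H_{kl}$. Using (8) and $\operatorname{tr}(AH)=0$, on the fibre,
$$
J:=\operatorname{div}\mathcal X=-\tfrac12\operatorname{tr}(XH)+\zeta^\top d.
$$
For $g=\chi(\epsilon\operatorname{tr}G)$, the divergence theorem and (2) give
$$
\Big[\int g\,d\nu_{\alpha(t)}\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\int(gJ+\mathcal Xg)\,d\nu_{\alpha(t)}\,dt.
$$
Here $|J|\le K_n\kappa^2|\dot\alpha|$ and $|\mathcal Xg|\le K_n\epsilon\kappa^3$. By compactness, $\sup_t\nu_{\alpha(t)}(\kappa\le6)<\infty$. Lemma 4.1 therefore lets us send $\epsilon$ to zero.

So $h$ is absolutely continuous along the segment, with $\dot h=\int J\,d\nu_\alpha$ and $|\dot h|\le K_n|\dot\alpha|h$. Gronwall's inequality shows that $h$ vanishes everywhere or nowhere on the segment. In the second case $(\log h)'=\mathbb E_\alpha J$, and it remains to evaluate this expectation.

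*An operator norm bound.* For admissible $F$, let $\Xi(F)$ have zero diagonal and off-diagonal entries
$$
\Xi(F)_{kl}=s\{A_{kl}F_{kl}-\langle AF\rangle/p\}=O_*(1/p).
$$
Expand $\operatorname{tr}\Xi(F)^4$ as a sum over closed walks. The $O(p^3)$ walks with a repeated vertex contribute $O(1/p)$ in expectation.

For each remaining walk, the pairing sum in Lemma 4.2 factorizes over four distinct positions, and each factor is zero. Such a walk contributes $O(p^{-4}m^{-1/2})$. Hence $\mathbb E_\alpha\|\Xi(F)\|^4\le Km^{-1/2}$.

Put $q=\operatorname{diag}(W)$. By (11),
$$
W=\hat q-\Xi(A/s)+(\mathbf 1\mathbf 1^\top-I)/p^2,
$$
and $\mathbb E_\alpha\max_kq_k^4\le K/p$ by (22). Therefore
$$
\mathbb E_\alpha\|\Xi(F)\|^4+\mathbb E_\alpha\|W\|^4\le Km^{-1/2}.\tag{25}
$$

*The first term of $J$.* Put $\omega=\operatorname{diag}(G-\Pi)$. Then
$$
X=\hat\omega A+A\hat\omega+X',\qquad X'=-2A\circ(G-\Pi).
$$
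Lemma 4.2, (22) and (23) give
$$
|q|,\ |\operatorname{diag}(AH)|=O_*(1),\qquad |d|,\ \|A\circ H\|_F=O_*(1/s),\qquad |\omega+q|,\ \|X'\|_F=O_*(p^{-1/2}).
$$
By (11),
$$
-\tfrac12\operatorname{tr}(XH)=-\omega^\top\operatorname{diag}(AH)-\sum_{k\ne l}A_{kl}H_{kl}\Big(\frac1p-A_{kl}^2\Big)+\operatorname{tr}\{(A\circ H)WGW\}.
$$
In the middle sum, every pairing contains the factor $\langle AH\rangle=0$. So its expectation is $O(m^{-1/2})$. The last term is bounded by $\|A\circ H\|_F\,\kappa\,\|W\|\,\|W\|_F$. By (25),
$$
\mathbb E_\alpha\big[-\tfrac12\operatorname{tr}(XH)\big]=\mathbb E_\alpha[q^\top\operatorname{diag}(AH)]+O(m^{-1/8}).\tag{26}
$$

*The second term of $J$.* Substituting the decomposition of $X$ into (9) gives
$$
\eta=\operatorname{diag}(A^3)\circ\omega-(A\circ A^2)\omega+\operatorname{diag}(A^2X'-AX'A).
$$
Since $|Ae_k|\le K$ and $\|A\|\le Ks$, the last vector has length at most $Ks\|X'\|_F$. For the other two, we have $\langle A^3\rangle=O(s)$ and
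$$
(A^3)_{kk}=\langle A^3\rangle+O_*(sm^{-1/2}),\qquad A\circ A^2=s\,\Xi(A^2/s^2)+\frac{\langle A^3\rangle}p(\mathbf 1\mathbf 1^\top-I).
$$
Now use $G\mathbf 1=0$, $q\perp\mathbf 1$ and $\|G-\Pi\|\le\kappa\|W\|$. These give
$$
|\zeta+\langle A^3\rangle q|\le O_*(s)\,\big\{m^{-1/2}+\|W\|+\|\Xi(A^2/s^2)\|\big\}.
$$
Since $|d|=O_*(1/s)$, (25) yields
$$
\mathbb E_\alpha[\zeta^\top d]=-\langle A^3\rangle\,\mathbb E_\alpha[q^\top d]+O(m^{-1/8}).\tag{27}
$$

Finally, $q=\operatorname{diag}(\mathring Q)$. Lemma 4.2 with $r=2$ gives
$$
\begin{aligned}
\mathbb E_\alpha[q^\top\operatorname{diag}(AH)]&=2\langle A^3H\rangle-2\langle A^3\rangle\langle A^2H\rangle+O(m^{-1/2}),\\
\mathbb E_\alpha[q^\top d]&=2\langle A^2H\rangle+O(s^{-1}m^{-1/2}).
\end{aligned}
$$
Adding (26) and (27),
$$
\mathbb E_\alpha J=2\langle A^3H\rangle-4\langle A^3\rangle\langle A^2H\rangle+O(m^{-1/8}).
$$
The main term is the derivative of $\frac12\langle A^4\rangle-\frac23\langle A^3\rangle^2$. ∎

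### 4.6. Proof of Theorems 2.5 and 2.6

For Theorem 2.5, take $N=p$, order the given $\alpha$, and put $\lambda=\mathbf 1+\alpha/C$. Then $\lambda\in\mathcal D(C^2)$ and $M_2=C^{-2}$. By homogeneity, (13) and Theorem 2.3,
$$
h(\alpha)=\gamma_n\,e^{\Psi(\lambda)+o(1)}.
$$
Stirling's formula gives $\gamma_n=(p/4\pi)^{(p-1)/2}e^{-1/6+o(1)}$, and the theorem follows.

For Theorem 2.6, take $\lambda_1=\dots=\lambda_N=c_N$. Direct calculation gives
$$
T=0,\qquad \Psi=-\frac N{6(p-N)},\qquad \frac\tau{c_N}=\frac p{p-1}\Big(1-\frac Np\Big).
$$
Let $U$ be $\sqrt{c_N}$ times the first $N$ columns of $O$. It is uniform on $\mathcal V$, and $UU^\top=I+\sqrt\tau A$.

The gradient on $\mathcal V$ of $\operatorname{tr}(\hat yUU^\top)$ is $2(I-UU^\top/c_N)\hat yU$. Its squared length is $4(\tau/c_N)\,y^\top Ly$. The coarea formula and (13) therefore give
$$
\frac{\operatorname{vol}(\mathcal T)}{\operatorname{vol}(\mathcal V)}=\gamma_nw_n(\lambda)\Big(\frac{4\tau}{c_N}\Big)^{(p-1)/2}\mathbb E_\alpha\sqrt{\det L}=2^{p-1}\gamma_n\,e^{\Psi+1/2+o(1)}\,\mathbb E_\alpha\sqrt{\det L},
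$$
where the determinant is taken on $\mathbf 1^\perp$.

Here $A^2$ is a linear combination of $A$ and $I$, so $W$ has zero diagonal. Lemma 4.2, applied to the first two moments, shows that
$$
\operatorname{tr}W^2=\sum_{k\ne l}(A_{kl}^2-1/p)^2\to2
$$
in probability. Together with $\operatorname{tr}W=0$ and (25), this gives $\log\det L\to-1$ in probability. Since $\operatorname{tr}L=p-1$, we have $0\le\det L\le1$. Hence $\mathbb E_\alpha\sqrt{\det L}\to e^{-1/2}$, which proves the theorem. ∎

### 4.7. Proof of Theorem 3.1

Since $T\ge0$, we have $w_n^*\le e^N$. By Theorem 2.3 and (16), $w_n\le e^{Kn}$ on $\mathcal D(C)$.

For fixed $k$, the variables $\sqrt N(\mathbf R_n)_{kl}$, $l\ne k$, are independent with uniformly bounded densities. A union bound over $k$ gives
$$
\mathbb P\{M_2(\boldsymbol\lambda)<c_N/C\}\le p\,(K/C)^{(p-1)/2},
$$
where $K$ is an absolute constant. By this and (15), we can choose $C\ge2$ such that
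$$
\mathbb P(\boldsymbol\lambda\notin\mathcal D(C))\le e^{-\theta n},\qquad \mathbb P\Big(\max_{a\le m}|b_a(\tilde{\boldsymbol\lambda})|>C\Big)\le e^{-(\theta+1)n}.
$$
For small $\epsilon>0$, let
$$
\mathcal G=\Big\{\max_{a\le m}|b_a|\le C,\ \ |T-N|\le\epsilon n,\ \ |\Psi|\le\epsilon\Big\}\subset\mathcal D(C).
$$

The $\tilde\lambda_a$ are the squared singular values of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^{p\times N}$. For smooth compactly supported $f$, the Hoffman–Wielandt inequality shows that $m^{-1}\sum_{a\le m}f(b_a)$ is $Km^{-1/2}$-Lipschitz on this sphere. By Lévy's concentration inequality, a fixed deviation from its median has probability exponentially small in $n^2$.

Apply this to truncations of the first four powers, and use facts (b) and (c) of Section 4.2. We obtain
$$
\mathbb P\Big(\tilde{\boldsymbol\lambda}\notin\mathcal G,\ \max_{a\le m}|b_a|\le C\Big)\le e^{-k_\epsilon n^2}
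$$
for some $k_\epsilon>0$. For large $n$, the complement of $\mathcal G$ therefore has mass at most $2e^{-\theta n}$ under each of $\varphi_n$, $w_n\varphi_n$ and $w_n^*\varphi_n$.

On $\mathcal G$, Theorem 2.3 gives $|\log(w_n/w_n^*)|\le K\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the first assertion follows. For the second, repeat the argument with $\theta+1$ in place of $\theta$, and note that $|\log w_n|\le K\epsilon n$ on $\mathcal G$. ∎
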